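\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{algorithm,algorithmic}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\xs}{\bm{x}^\star}
\newcommand{\vA}{\bm{A}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vH}{\bm{H}}
\newcommand{\vI}{\bm{I}}
\newcommand{\vM}{\bm{M}}
\newcommand{\vR}{\bm{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\Sc}{\overline{S}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
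\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newenvironment{proofsketch}{\par\noindent\textit{\textbf{Sketch of Proof.}}\ }{\hfill$\square$\par}

\begin{document}

\title{Exact Data-Time Tradeoffs for Optimal $k$-Thresholding and the Price of Its Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal $k$-thresholding algorithms decide which entries to keep by minimizing the residual. Their known guarantees are sufficient conditions that show no advantage over $\ell_1$ minimization. This paper determines exact thresholds for Gaussian measurements when $k\to\infty$ and $k/n\to0$. The relaxed algorithm with step size $\mu\le1$ has a sharp phase transition at $2\max\{\mu,s_\mu\}\,k\log(n/k)$ measurements, where $s_\mu$ is an explicit functional of the signal amplitudes. Above the transition it converges linearly with asymptotic factor $1-\mu$, which gives the exact tradeoff between measurements and iterations. For every $\mu<1$ and every nonconstant amplitude distribution, the transition lies strictly below that of $\ell_1$ minimization. The unrelaxed pursuit algorithm has a sharp transition of smaller order, at $2k\log(n/k)/\log\log(n/k)$ measurements.
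\end{abstract}

\section{Introduction}

Compressed sensing \cite{CT,Donoho} seeks to reconstruct a $k$-sparse signal $\xs\in\R^n$ from $m\ll n$ measurements
\begin{equation}
\vy=\vA\xs+\vn,
\end{equation}
where the matrix $\vA\in\R^{m\times n}$ is known and the noise $\vn$ is not. Minimizing the residual over all $k$-sparse vectors is NP-hard, so one turns to convex programming, greedy pursuit or thresholding. Hard thresholding methods \cite{BD,Foucart} form a gradient step $\vu^p$ and apply the operator $\Hk$, which keeps $k$ entries of largest magnitude whatever the effect on the residual. Zhao \cite{Zhao} proposed to keep the $k$ entries that fit the data best, by solving
\begin{equation}\label{eq:binary}
\min\big\{\norm{\vy-\vA(\vu^p\odot\vw)}_2:\ \bm 1^T\vw=k,\ \vw\in\{0,1\}^n\big\},
\end{equation}
where $\odot$ is the entrywise product. This gives optimal $k$-thresholding (OT) and, with a least-squares step, optimal $k$-thresholding pursuit (OTP). Relaxing $\{0,1\}^n$ to $[0,1]^n$ gives the tractable algorithms ROT and ROTP. In the experiments of \cite{Zhao}, members of this family often outperform $\ell_1$ minimization.

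The existing theory does not account for such behavior. Zhao proved convergence of ROT under the restricted isometry condition $\delta_{3k}\le1/5$, and similar conditions are known for several variants \cite{ZL,MZKS,ZLnat}. Under such conditions $\ell_1$ minimization already succeeds. Following the work of Oymak, Recht and Soltanolkotabi on projected gradient descent \cite{ORS}, Xu and Zhang \cite{XZ} asked how the number of iterations depends on $m$. For sub-Gaussian matrices they proved linear convergence when $m\ge Ck\log(n/k)$, with a large constant $C$ and a normalized step size near one. Their simulations show a phase transition in the plane of measurements and iterations. An upper bound cannot locate this transition or prove failure below it. In particular, it does not tell whether ROT needs more or fewer measurements than the $2k\log(n/k)$ required by $\ell_1$ minimization \cite{DT}.

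This paper answers these questions for Gaussian matrices and sublinear sparsity.
\begin{itemize}
\item The ROT iterates follow an explicit deterministic recursion, although the same matrix is used at every step (Theorem~\ref{thm:limit}).
\item The recursion yields the exact measurement threshold and asymptotic convergence factor for every step size $\mu\le1$ and every amplitude distribution (Theorem~\ref{thm:ROT}). Smaller steps trade time for data, and the saving over $\ell_1$ minimization can be an arbitrarily large factor.
\item The order $k\log(n/k)$ is caused by the relaxation. The threshold of OTP is smaller by the factor $\log\log(n/k)$ (Theorem~\ref{thm:OTP}).
\end{itemize}

Our main tool is the observation that the columns outside the support enter the quadratic program of ROT as a Euclidean ball. This is a weighted analogue of Gluskin's theorem on Gaussian polytopes \cite{Gluskin}. The program itself is a box-constrained form of Breiman's nonnegative garrote \cite{Breiman}, and our potential function is related to the logarithmic penalty behind reweighted $\ell_1$ minimization \cite{CWB}. Deterministic descriptions of iterated convex programs are developed in \cite{CCPV}; here $m/n\to0$ and the programs may have many minimizers. Amplitude-dependent thresholds under sublinear sparsity were obtained by Takeuchi \cite{Takeuchi} for Bayesian message passing, which is given the amplitude distribution. ROT is given only $k$.

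Section~\ref{sec:prelim} collects definitions and facts. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\begin{algorithm}[!t]
\caption{Relaxed optimal $k$-thresholding (ROT)}
\label{alg:ROT}
\begin{algorithmic}[1]
\REQUIRE $\vA$, $\vy$, $k$, step size $\mu\in(0,1]$; set $\vx^0=\bm0$
\FOR{$p=0,1,\ldots$}
\STATE $\vu^p=\vx^p+\mu\vA^T(\vy-\vA\vx^p)$
\STATE $\vw^p=$ the least-norm minimizer of $\norm{\vy-\vA(\vu^p\odot\vw)}_2$ over $\vw\in[0,1]^n$ with $\bm1^T\vw=k$
\STATE $\vx^{p+1}=\Hk(\vu^p\odot\vw^p)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!t]
\caption{Unrelaxed algorithms (OT and OTP)}
\begin{algorithmic}[1]
\REQUIRE $\vA$, $\vy$, $k$; set $\vx^0=\bm0$
\FOR{$p=0,1,\ldots$}
\STATE $\vu^p=\vx^p+\vA^T(\vy-\vA\vx^p)$
\STATE $\vw^p=$ any minimizer of \eqref{eq:binary}; $T^{p+1}=\supp(\vw^p)$
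\STATE OT: $\vx^{p+1}=\vu^p\odot\vw^p$
\STATE OTP: $\vx^{p+1}=$ least-squares fit supported on $T^{p+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}\label{sec:prelim}

\subsection{Useful definitions}

The entries of $\vA$ are independent $\mathcal N(0,1/m)$ variables, so $\mu$ corresponds to $\eta m$ in \cite{XZ}. All limits are taken along a sequence of problems with
\[
k\to\infty,\qquad L=\log(n/k)\to\infty,
\]
and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ do not depend on $k$ and may change from line to line. Ties in $\Hk$ are broken arbitrarily. The original description of ROT leaves open which minimizer $\vw^p$ to use. We take the one of least Euclidean norm, and we show below that the choice is immaterial for small steps.

The signal $\xs$ is deterministic with $k$ nonzero entries. By the symmetry of $\vA$ we may assume that its support is $S=\{1,\ldots,k\}$ and that $0<x^\star_1\le\cdots\le x^\star_k$. We write $\Sc$ for the complement of $S$ and use subscripts for restrictions to index sets. Let $J:\R^k\to L^2[0,1]$ be the isometry that maps $\vv$ to the step function equal to $\sqrt k\,v_i$ on the $i$th of $k$ equal cells. The norm of $L^2[0,1]$ is written $\norm{\cdot}$. We assume throughout that the signals have an \emph{amplitude profile} $X$:
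\begin{equation}\label{eq:profile}
\norm{J\xs_S-X}\to0,\qquad \norm X=1,\qquad X>0\ \text{a.e.}
\end{equation}
After scaling, this holds almost surely for i.i.d.\ nonzero entries with finite variance, with $X$ the quantile function of their magnitude.

For a vector $r$ in a Hilbert space, let
\[
\bB(r)=\{q:\norm{q-r/2}\le\norm r/2\}=\{q:\norm q^2\le\ip qr\}
\]
be the ball with diameter $[0,r]$.

Fix $\delta>0$ and put $\kappa=\mu/\delta$. Let $\bW$ be the set of measurable $w:[0,1]\to[0,1]$. Given a function $z$ with $0\le z\le X$, put $h=X-z$ and $u=z+\mu h$, so that $\mu X\le u\le X$. For $w\in\bW$ define
\begin{align}
b(w)&=\kappa\big(1-\textstyle\int w\big),\qquad D(w)=X-uw-\tfrac12b(w)h,\nonumber\\
F(w)&=\norm{D(w)}-\tfrac12b(w)\norm h.\label{eq:F}
\end{align}
Thus $F(w)$ is the signed distance from $X-uw$ to $\bB(b(w)h)$. The function $F$ is convex and continuous, and $\bW$ is convex and weakly compact. If $\min F<0$, the \emph{admissible} weight is the element of least norm in $\{F\le0\}$. Otherwise every minimizer of $F$ is admissible. A \emph{limit trajectory} is a sequence with $z^0=0$ and $z^{p+1}=uw$, where $u$ and the admissible weight $w$ are computed from $z=z^p$.

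Finally, for $\mu\in[0,1]$ let
\begin{equation}
\varphi_\mu(t)=\begin{cases}t,&0\le t\le1,\\[1mm]
\dfrac{2\mu}{t+\sqrt{t^2-4\mu(1-\mu)}},&t>1,\end{cases}
\end{equation}
and define
\begin{equation}\label{eq:threshold}
s_\mu=\sup_{\theta>0}\int_0^1\varphi_\mu(X/\theta)^2,\qquad
\delta_*(\mu)=\max\{\mu,s_\mu\}.
\end{equation}
For $t>1$, $\varphi_\mu(t)$ is the root in $[0,1)$ of
\begin{equation}\label{eq:root}
\varphi\,(t-(1-\mu)\varphi)=\mu.
\end{equation}
This equation reads $\mu=\varphi(t-\varphi)/(1-\varphi^2)$, so the root increases strictly with $\mu$. It is at most $\min\{1/t,2\mu\}$. Hence
\begin{equation}\label{eq:sbounds}
0<s_0\le s_\mu\le\min\{s_1,\,s_0+4\mu^2\},\qquad s_1\le1.
\end{equation}
The integral in \eqref{eq:threshold} is upper semicontinuous in $\theta$ and vanishes as $\theta\to0$ or $\infty$, so the supremum is attained. It follows that $s_1=1$ only for constant $X$, and that $\delta_*$ increases strictly wherever it exceeds $s_0$.

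\subsection{Useful facts}

Let $\bm\Gamma$ be an $a\times d$ standard Gaussian matrix and $t>0$.

\begin{fact}[\cite{DS}; {\cite[Prop.~A.3]{HMT}}]\label{f:sv}
Each of the events $\sigma_{\max}(\bm\Gamma)>\sqrt a+\sqrt d+t$ and $\sigma_{\min}(\bm\Gamma)<\sqrt a-\sqrt d-t$ has probability at most $e^{-t^2/2}$. If $a\ge d\ge2$, then $\sigma_{\min}(\bm\Gamma)\le t(a-d+1)/(e\sqrt a)$ has probability at most $t^{a-d+1}$.
\end{fact}

\begin{fact}[Matrix deviation \cite{LMPV}, with the width bound of \cite{PV}]\label{f:dev}
Let $d'\ge\max\{d,k\}$. With probability at least $1-2e^{-t^2}$, every $\vv\in\R^d$ with $\norm\vv_2\le1$ and $\norm\vv_1\le\sqrt k$ satisfies
\[
\big|\norm{\bm\Gamma\vv}_2-\sqrt a\norm\vv_2\big|\le C\big(\sqrt{k\log(2d'/k)}+t\big).
\]
\end{fact}

\begin{fact}\label{f:vertex}
For an integer $j$, the polytope $\{\vw\in[0,1]^d:\bm1^T\vw\le j\}$ has binary vertices. Hence a convex function on it is maximized at the indicator of a set of size at most $j$.
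\end{fact}

\section{Theoretical Guarantees}\label{sec:main}

Until Theorem~\ref{thm:OTP} we assume that
\begin{equation}\label{eq:regime}
\frac{m}{2k\log(n/k)}\to\delta\in(0,\infty).
\end{equation}
In these units the threshold of $\ell_1$ minimization is $\delta=1$ for every signal \cite{DT}. The algorithms are invariant under orthogonal maps of $\R^m$. After such a map, depending only on $\vA_S$, we can write
\[
\vA=\begin{pmatrix}\vR&\vG\\ \bm0&\vH\end{pmatrix},\qquad \vR=(\vA_S^T\vA_S)^{1/2},
\]
where $\vG$ and $\vH$ still have independent $\mathcal N(0,1/m)$ entries. The columns of $\vG$ are denoted by $\vg_i$, $i\in\Sc$. Put $N=\lceil mL\rceil$. We begin with four lemmas.

\begin{lemma}\label{lm:random}
There are events of probability tending to one on which the following hold, with deterministic $o(1)$ terms.

\noindent\textbf{a)} For every $T\subseteq\Sc$ with $|T|\le2k$, we have $\norm{\vG_T}_2\le d_T$, and the singular values of $\vA_{S\cup T}$ lie in $[1-d_T,1+d_T]$, where $d_T=\sqrt{|T|/(\delta k)}+o(1)$. In particular $\norm{\vR-\vI}_2=o(1)$.

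\noindent\textbf{b)} For every unit vector $\vb\in\R^m$ there is a set $P\subseteq\Sc$ of size $N$ with $\norm{(k/N)\vA_P\vA_P^T-\vb\vb^T/\delta}_2=o(1)$.

\noindent\textbf{c)} Fix $\varepsilon\in\{\frac12,\frac13,\ldots\}$ and let $k$ be large. Every unit vector of $\R^k$ is within $1/L$ of a unit vector $\vb$ with the following property. If $\vv$ is supported on
\[
P=\{i\in\Sc:\ip{\vg_i}{\vb}^2\ge(1-\varepsilon)/(\delta k)\},
\]
$\norm\vv_2\le1$ and $\norm\vv_1\le\sqrt k$, then $\norm\vv_2\le2\norm{\vH\vv}_2+C\sqrt\varepsilon$. Here $C$ depends only on $\delta$.
\end{lemma}

The next lemma describes what the columns outside $S$ can fit when they receive total weight $W$.

\begin{lemma}\label{lm:ball}
Let $\vx$ be $k$-sparse with $\norm\vx_2+\norm\vn_2\le C$. Put $\vr=\vy-\vA\vx$ and $\vu=\vx+\mu\vA^T\vr$. For $W\in[0,k]$ let $b=\kappa W/k$ and
\[
\mathbb K=\{\vA(\vu\odot\vw):\vw_S=\bm0,\ 0\le w_i\le k/N,\ \bm1^T\vw=W\}.
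\]
On the events of Lemma~\ref{lm:random} there are $\varepsilon_k\to0$, independent of $\vx$, $\vn$ and $W$, such that every point of $\bB(b\vr)$ is within $\varepsilon_k$ of $\mathbb K$. Every point of $\bB(b\vr)$ at distance at least $2\varepsilon_k$ from its boundary belongs to $\mathbb K$.
\end{lemma}

\begin{lemma}\label{lm:traj}
Every limit trajectory satisfies $\norm{X-z^p}\ge(1-\mu)^p$. Moreover, for a constant $c=c(X,\mu,\delta)>0$ and all $p$:

\noindent\textbf{a)} if $\delta>\delta_*(\mu)$, then $\norm{X-z^p}\le e^{-cp}$;

\noindent\textbf{b)} if $\mu\le\delta<s_\mu$, then $\norm{X-z^p}\ge c$.
\end{lemma}

\begin{lemma}\label{lm:local}
Let $\rho\in(1-\mu,1)$. There are $\Lambda\ge1$ and $C,\varepsilon_1>0$ such that the following holds for large $k$ on the events of Lemma~\ref{lm:random}. Put $V(\vx)=\norm{(\vx-\xs)_S}_2+\Lambda\norm{\vx_{\Sc}}_2$. If $\vx$ is $k$-sparse, $V(\vx)\le\varepsilon_1$ and $\norm\vn_2\le\varepsilon_1$, then the next ROT iterate $\vx'$, computed with any minimizer $\vw$, satisfies
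\[
V(\vx')\le\rho V(\vx)+C\norm\vn_2.
\]
\end{lemma}

We can now describe the dynamics of ROT.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:profile}, \eqref{eq:regime} and $\norm\vn_2\to0$. For every fixed $p_0$, the ROT iterates satisfy
\[
\inf_{(z^p)}\ \max_{p\le p_0}\Big(\norm{J\vx^p_S-z^p}+\norm{\vx^p_{\Sc}}_2\Big)\to0
\]
uniformly on the events of Lemma~\ref{lm:random}. The infimum is over all limit trajectories.
\end{theorem}

\begin{proofsketch}
The columns $\va_i$ outside $S$ contribute essentially $\mu\sum_iw_i\va_i\va_i^T\vr$ to the fit. By Lemmas~\ref{lm:random}a) and~\ref{lm:ball}, the useful contributions fill the ball $\bB(b\vr)$, so the quadratic program reduces to minimizing $\max\{F,0\}$. Although these columns fit a constant share of the residual, their coefficients have vanishing norm. This follows from the least-norm rule when $\min F<0$, and from Lemma~\ref{lm:random}c) otherwise. The argument can therefore be repeated. See Appendix~\ref{app:limit}.
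\end{proofsketch}

\begin{theorem}\label{thm:ROT}
Assume \eqref{eq:profile} and \eqref{eq:regime}, and run ROT with step size $\mu\in(0,1]$.

\noindent\textbf{a)} Let $\delta>\delta_*(\mu)$ and $\rho\in(1-\mu,1)$. There are $C,\nu>0$ such that w.h.p., for all $\norm\vn_2\le\nu$ and all $p\ge0$,
\begin{equation}\label{eq:upper}
\norm{\vx^p-\xs}_2\le C\rho^p+C\norm\vn_2.
\end{equation}
For $\vn=\bm0$ and each fixed $p$, w.h.p.
\begin{equation}\label{eq:lower}
\norm{\vx^p-\xs}_2\ge(1-\mu)^p-o(1).
\end{equation}

\noindent\textbf{b)} Let $\delta<\mu$ and $\vn=\bm0$. Then $\sup_{p\ge0}\norm{\vx^p}_2\to0$ in probability.

\noindent\textbf{c)} Let $\mu\le\delta<s_\mu$ and $\vn=\bm0$. There are $c>0$ and $p_k\to\infty$ such that w.h.p.\ $\norm{\vx^p-\xs}_2\ge c$ for all $p\le p_k$.
\end{theorem}

\begin{proofsketch}
By Theorem~\ref{thm:limit} and Lemma~\ref{lm:traj}a), a bounded number of steps reaches the region where Lemma~\ref{lm:local} applies. If $\delta<\mu$, then Lemma~\ref{lm:ball} shows that $\vy$ is fitted exactly by small weights outside $S$, at every step. Part c) follows from Lemma~\ref{lm:traj}b). See Appendix~\ref{app:ROT}.
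\end{proofsketch}

\emph{The data-time tradeoff.} Let $\vn=\bm0$ and $\delta>\delta_*(\mu)$. By \eqref{eq:upper} and \eqref{eq:lower}, for $\mu<1$ the number of iterations needed to reach error $\epsilon$ is
\begin{equation}
(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/(1-\mu))},
\end{equation}
where first $k\to\infty$ and then $\epsilon\to0$. For $\mu=1$ it is $o(\log(1/\epsilon))$. To leading order, more data save time only by permitting a longer step. For $\delta>s_0$ put
\[
\mu_*(\delta)=\sup\{\mu\in(0,1]:\delta_*(\mu)<\delta\}.
\]
Every step below $\mu_*(\delta)$ succeeds and every step in $(\mu_*(\delta),1]$ fails. The infimum of the attainable convergence factors is therefore exactly $1-\mu_*(\delta)$. For $\delta<s_0$ every step in $(0,1]$ fails.

\emph{Comparison with $\ell_1$ minimization.} The standard step has $\delta_*(1)=1$, the $\ell_1$ threshold, for every profile. If $\mu<1$ and $X$ is not constant, then $\delta_*(\mu)<1$. ROT then recovers signals in a range of $m$ where $\ell_1$ minimization fails.

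\emph{The choice of minimizer.} Since $X-uw\ge(1-\mu)h$, we have $F\ge(1-\mu-\kappa)\norm h$. So if $\mu<1$ and $\delta\ge\mu/(1-\mu)$, the case $\min F<0$ never occurs. In this range the proofs do not use the least-norm rule, and Theorems~\ref{thm:limit} and~\ref{thm:ROT} hold for arbitrary minimizers.

We turn to the unrelaxed algorithms.

\begin{theorem}\label{thm:OTP}
Assume \eqref{eq:profile}, $\vn=\bm0$ and $k\ge L$. Suppose that only $o(k/\log L)$ indices $i\in S$ have $\sqrt k\,x^\star_i\le(\log L)^{-2}$. Let
\[
m=(\tau+o(1))\,\frac{k\log(n/k)}{\log\log(n/k)},\qquad\tau>0.
\]

\noindent\textbf{a)} If $\tau>2$, there are $\rho_k\to0$ such that w.h.p.\ both OT and OTP satisfy $\norm{\vx^p-\xs}_2\le\rho_k^{\,p}$ for all $p\ge1$.

\noindent\textbf{b)} If $\tau<2$, there is $c>0$ such that w.h.p.\ OTP satisfies $\norm{\vx^p-\xs}_2\ge c$ for all $p\ge0$.
\end{theorem}

\begin{proofsketch}
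The first gradient step finds the values of $\xs$ on the unknown support up to an error of order $\sqrt{k/m}$. The true support thus has residual of this order in \eqref{eq:binary}. It competes with false supports, whose residual can be as small as about $e^{-kL/m}$. The two balance at $\tau=2$. Once OTP has selected a false support, its residual is too small for the missing entries to return. See Appendix~\ref{app:OTP}.
\end{proofsketch}

The extra condition on $\xs$ holds for constant amplitudes. By Markov's inequality it also holds w.h.p.\ for i.i.d.\ amplitudes with a bounded density. The threshold agrees with the all-or-nothing threshold of binary sparse regression \cite{GZ,RXZ} at signal-to-noise ratio $m/k$, and our second moment argument is of the kind used there. In the present problem the noise is produced by the algorithm, and both the noise and the coefficients depend on $\vA$.

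Theorems~\ref{thm:ROT} and~\ref{thm:OTP} give the price of relaxation. With unit step, ROT needs $2kL$ measurements, while OT succeeds with $(2+o(1))kL/\log L$. No fixed smaller step lowers the threshold of ROT below $2s_0kL$.

\section{Numerical Examples}\label{sec:examples}

We evaluate \eqref{eq:threshold} for several amplitude laws. The values come from the formula, not from simulation, and are relative to the $\ell_1$ threshold.

\begin{center}
\begin{tabular}{lcc}
\hline
Amplitudes & $s_0$ & $s_1$\\
\hline
Constant & $1$ & $1$\\
Uniform on $[0,a]$ & $1/3$ & $4/9$\\
Gaussian & $\approx0.214$ & $\approx0.370$\\
Log-uniform on $[a,ae^{\ell}]$ & $\le1/(2\ell)$ & $\le1/\ell$\\
\hline
\end{tabular}
\end{center}

Whenever $s_1<\delta\le1$ we have $\mu_*(\delta)=\delta$, so the best convergence factor is
\[
1-\frac{m}{2k\log(n/k)}.
\]
For Gaussian amplitudes and half the measurements required by $\ell_1$ minimization, this factor is $1/2$. With $\mu=0.1$, \eqref{eq:sbounds} shows that $\delta=0.26$ is enough, whichever minimizer is used. The last row shows that the saving is unbounded over amplitude laws.

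The simulations in \cite{XZ} use Gaussian amplitudes and $\mu=1$. In this case the limit trajectory is unique, so Theorem~\ref{thm:limit} determines the limiting error for every pair $(\delta,p)$. Indeed, if $h=0$ then only $w=1$ is admissible. If $h\ne0$, let $E=\{X<t\}$, $s=\kappa|E|/2$ and $1-w=\max\{1_E,sh/X\}$. Since $|E|$ is of order $t$, for small $t$
\[
\norm{X-uw}^2\le t^2|E|+s^2\norm h^2<2s^2\norm h^2.
\]
The right side is at most $b(w)\ip{X-uw}{h}$. Hence $\min F<0$, and the admissible weight is unique.

\section{Conclusion and future work}\label{sec:conclusion}

We have determined the measurement threshold and the data-time tradeoff of ROT, shown that damped ROT improves on $\ell_1$ minimization, and located the smaller threshold of OTP.

The results are asymptotic and concern a fixed signal and Gaussian matrices. Theorem~\ref{thm:ROT}c) covers a slowly growing number of iterations, and we do not know whether ROT can escape at much later times. We have not proved the converse in Theorem~\ref{thm:OTP} for OT. The threshold of ROTP also remains open, because its least-squares step can give the entries outside the support a nonvanishing norm.

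\clearpage
\onecolumn
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\appendices

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Take any sequence of matrices from the events of Lemma~\ref{lm:random}. It suffices to show that every subsequence has a further subsequence along which $\vx^0,\ldots,\vx^{p_0}$ converge to a limit trajectory. By induction we only need to treat one step.

Let $\vx$ be $k$-sparse with $J\vx_S\to z$ and $\norm{\vx_{\Sc}}_2\to0$, where $0\le z\le X$. Let $\vu$ be the gradient step from $\vx$, and write $\vv=\vu\odot\vw$ for feasible weights $\vw$. We show that for the weights chosen by ROT, along a subsequence,
\begin{equation}\label{eq:goal}
J\vv_S\to uw\ \text{ for an admissible }w,\qquad \norm{\vv_{\Sc}}_2\to0.
\end{equation}
This completes the step, because $\norm{\Hk(\vv)-\vv}_2\le\norm{\vv_{\Sc}}_2$.

\smallskip\noindent\textbf{Basic estimates.}
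Let $\vh=(\xs-\vx)_S$, so that $J\vh\to h$. By Lemma~\ref{lm:random}a),
\[
\vr=\vy-\vA\vx=(\vh,\bm0)+o(1),\qquad J\vu_S\to u,\qquad u_i=\mu\ip{\vg_i}{\vh}+\zeta_i\quad(i\in\Sc),
\]
where $\norm{\Hk(\bm\zeta)}_2=o(1)$. Hence $\norm{\vu_T}_2\le C\sqrt{|T|/k}+o(1)$ for $T\subseteq\Sc$ with $|T|\le k$. By Fact~\ref{f:vertex} and Lemma~\ref{lm:random}a), all weights $\bm\omega\in[0,1]^{\Sc}$ of total $\Omega\le k$ satisfy
\begin{equation}\label{eq:weights}
\sum_i\omega_iu_i^2+\norm{\vA(\vu\odot\bm\omega)}_2^2\le C\Omega/k+o(1),\qquad
\mu\sum_i\omega_i\vg_i\vg_i^T\preceq\big(\kappa\Omega/k+o(1)\big)\vI.
\end{equation}

For feasible $\vw$, let $\bar w\in\bW$ be the step function with values $w_1,\ldots,w_k$. Put $W=\sum_{i\in\Sc}w_i$, so that $b(\bar w)=\kappa W/k$, and put $\vM=\mu\sum_{i\in\Sc}w_i\vg_i\vg_i^T$. Fact~\ref{f:vertex} gives $\norm{\vG(\bm\zeta\odot\vw)}_2=o(1)$. So, uniformly in $\vw$,
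\begin{equation}\label{eq:residual}
\vy-\vA\vv=\big((\xs-\vv)_S-\vM\vh,\ -\vH\vv_{\Sc}\big)+o(1).
\end{equation}
By \eqref{eq:weights}, $\norm{\vM-\frac12b(\bar w)\vI}_2\le\frac12b(\bar w)+o(1)$. Thus $\vM\vh$ is within $o(1)$ of $\bB(b(\bar w)\vh)$, and
\begin{equation}\label{eq:lb}
\norm{(\xs-\vv)_S-\vM\vh}_2\ge F(\bar w)-o(1).
\end{equation}

Conversely, fix $w\in\bW$ and use its averages over the $k$ cells as the weights on $S$. The resulting step functions converge to $w$ and have norm at most $\norm w$. The remaining weight is $W=k(1-\int w)$, and the signed distance from $\vy-\vA_S\vv_S$ to $\bB(b(w)\vr)$ tends to $F(w)$. Lemma~\ref{lm:ball} now has two consequences:
\begin{itemize}
\item[(i)] The optimal residual is at most $\max\{F(w),0\}+o(1)$.
\item[(ii)] If $F(w)<0$ and $k$ is large, some feasible $\vw$ has zero residual and $\norm\vw_2^2/k\le\norm w^2+k/N$.
\end{itemize}

From now on $\vw$ is the vector chosen by ROT. Pass to a subsequence along which $\bar w$ converges weakly to some $w\in\bW$. Then $b(\bar w)\to b:=b(w)$. Since $0\le\bar w\le1$, also $D(\bar w)\to D(w)$ weakly. Hence $F(w)\le\liminf F(\bar w)$.

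\smallskip\noindent\textbf{Case I: $\min F<0$.}
Let $w^*$ be the admissible weight and choose $w^\circ$ with $F(w^\circ)<0$. Apply (ii) to $(1-t)w^*+tw^\circ$ and let $t\downarrow0$. The optimal residual is eventually zero, and the least-norm rule gives
\[
\limsup\Big(\norm{\bar w}^2+\frac1k\sum_{i\in\Sc}w_i^2\Big)\le\norm{w^*}^2.
\]
By \eqref{eq:residual} and \eqref{eq:lb} we have $F(w)\le0$, so $\norm{w^*}\le\norm w\le\liminf\norm{\bar w}$. It follows that $w=w^*$, that $\bar w\to w$ in norm, and that $\sum_{i\in\Sc}w_i^2=o(k)$. In particular $J\vv_S\to uw$. Taking $\omega_i=w_i^2$ in \eqref{eq:weights} gives $\norm{\vv_{\Sc}}_2\to0$.

\smallskip\noindent\textbf{Case II: $F_0=\min F\ge0$.}
Here $\vw$ may be any minimizer. By (i), \eqref{eq:residual} and \eqref{eq:lb},
\begin{equation}\label{eq:caseII}
F(\bar w)\to F_0,\qquad\norm{(\xs-\vv)_S-\vM\vh}_2\to F_0,\qquad\norm{\vH\vv_{\Sc}}_2\to0.
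\end{equation}
So $F(w)=F_0$ and $w$ is admissible. Moreover $\norm{D(\bar w)}\to\norm{D(w)}$. Together with weak convergence this gives $D(\bar w)\to D(w)$ in norm, and hence $J\vv_S\to uw$.

It remains to bound $\vv_{\Sc}$. The point $J\vM\vh$ is within $o(1)$ of $\bB(bh)$. Its distance from $X-uw$ tends to $F_0$, which is the distance from $X-uw$ to that ball. Therefore $J\vM\vh$ converges to the projection $q$ of $X-uw$ onto the ball. Since $F(w)\ge0$, $q$ lies on the boundary, so $\norm q^2=b\ip qh$.

If $q=0$, then
\[
\norm{\vv_{\Sc}}_2^2\le\sum_{i\in\Sc}w_iu_i^2\le2\mu\ip{\vh}{\vM\vh}+o(1)\to0.
\]

If $q\ne0$, put $\vb_0=\vM\vh/\norm{\vM\vh}_2$. The Cauchy--Schwarz inequality for $\vM$ gives $\norm{\vM\vh}_2^2\le\ip{\vb_0}{\vM\vb_0}\ip{\vh}{\vM\vh}$, so $\ip{\vb_0}{\vM\vb_0}\ge b-o(1)$. Fix $\varepsilon$, and let $\vb$ and $P$ be given for $\vb_0$ by Lemma~\ref{lm:random}c). Let $W'$ be the total weight on $\Sc\setminus P$. Using \eqref{eq:weights} on $P$ and the definition of $P$ on its complement, we get
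\[
b-o(1)\le\ip{\vb}{\vM\vb}\le\kappa\frac{W-W'}k+\kappa(1-\varepsilon)\frac{W'}k+o(1)=b-\kappa\varepsilon\frac{W'}k+o(1).
\]
Thus $W'=o(k)$. By \eqref{eq:weights}, both $\vv_{\Sc\setminus P}$ and its image under $\vA$ tend to zero. So $\norm{\vH\vv_P}_2\to0$ by \eqref{eq:caseII}. Also by \eqref{eq:weights},
\[
\norm{\vv_P}_2\le C,\qquad \norm{\vv_P}_1\le\Big(W\sum_{i\in P}w_iu_i^2\Big)^{1/2}\le C\sqrt k.
\]
Lemma~\ref{lm:random}c) yields $\limsup\norm{\vv_{\Sc}}_2\le C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves \eqref{eq:goal}. \hfill$\square$

\section{Proof of Theorem \ref{thm:ROT}}\label{app:ROT}

We work on the events of Lemma~\ref{lm:random}.

\smallskip\noindent\textbf{Proof of part a).}
Take $V$ and $\varepsilon_1$ from Lemma~\ref{lm:local} and $c$ from Lemma~\ref{lm:traj}a). Choose $p_0$ with $e^{-cp_0}<\varepsilon_1$. There is $\nu>0$ such that $V(\vx^{p_0})\le\varepsilon_1$ for all large $k$ and all $\norm\vn_2\le\nu$. Otherwise we could select violating instances with $k\to\infty$ and $\norm\vn_2\to0$, whereas Theorem~\ref{thm:limit} gives $V(\vx^{p_0})\le e^{-cp_0}+o(1)$ for such instances.

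Decrease $\nu$ so that $\nu\le\varepsilon_1$ and $C\nu\le(1-\rho)\varepsilon_1$. Then Lemma~\ref{lm:local} applies at every later step, and
\[
\norm{\vx^p-\xs}_2\le V(\vx^p)\le\rho^{p-p_0}\varepsilon_1+\frac{C\norm\vn_2}{1-\rho}\qquad(p\ge p_0).
\]
The first $p_0$ iterates are bounded, since $\norm{\vx^{p+1}}_2\le\norm{\Hk(\vu^p)}_2\le C(1+\norm{\vx^p}_2)$. This proves \eqref{eq:upper}. Inequality \eqref{eq:lower} follows from Theorem~\ref{thm:limit} and the first assertion of Lemma~\ref{lm:traj}.

\smallskip\noindent\textbf{Proof of part b).}
Here $\kappa>1$. Let $\vx$ be $k$-sparse and $\vr=\vy-\vA\vx$. The signed distance from $\vy$ to $\bB(\kappa\vr)$ is
\[
\norm{\vy-\kappa\vr/2}_2-\kappa\norm\vr_2/2\le-\min\{1,\kappa-1\}\norm\vy_2+\kappa\norm{\vA\vx}_2.
\]
For a suitable constant $\varepsilon_0>0$, this is at most $-c$ whenever $\norm\vx_2\le\varepsilon_0$. Lemma~\ref{lm:ball} with $W=k$ then gives weights with zero residual and squared norm at most $k^2/N$. The weights $\vw$ chosen by ROT obey the same bound.

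Put $\omega=(k/N)^{1/4}\to0$. The set $T=\{i:w_i>\omega\}$ has at most $k\omega^2$ elements. Outside $T$, the next iterate $\vx'$ has norm at most $\omega\norm{\Hk(\vu)}_2\le C_0\omega$, for a fixed constant $C_0$.

Suppose that $\vx$ also has norm at most $C_0\omega$ outside a set $T_0$ of at most $k\omega^2$ elements. By Lemma~\ref{lm:random}a), the Gram matrix of $\vA_{S\cup T\cup T_0}$ is $\vI+o(1)$. Since $\vu=\mu\vA^T\vA\xs+(\vI-\mu\vA^T\vA)\vx$,
\[
\norm{\vx'}_2\le\norm{\vu_T}_2+C_0\omega\le\mu\norm{\xs_T}_2+(1-\mu)\norm\vx_2+o(1)=(1-\mu)\norm\vx_2+o(1).
\]
The last step uses \eqref{eq:profile} and $|T|=o(k)$. The $o(1)$ term does not depend on $\vx$. Starting from $\vx^0=\bm0$, both hypotheses on $\vx$ therefore persist, and $\norm{\vx^p}_2\le o(1)/\mu$ for all $p$.

\smallskip\noindent\textbf{Proof of part c).}
By Theorem~\ref{thm:limit} and Lemma~\ref{lm:traj}b), for each fixed $p_0$ and large $k$ the first $p_0$ errors are at least $c/2$. The constant $c$ does not depend on $p_0$, so $p_0$ may be taken to grow slowly with $k$. \hfill$\square$

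\section{Proof of Theorem \ref{thm:OTP}}\label{app:OTP}

Put $Q=m/k$ and $\vr^p=\vy-\vA\vx^p$. Then $Q\to\infty$, $Q=o(L)$, $\log Q\sim\log L$ and $kL/m=(1/\tau+o(1))\log Q$. We use two estimates, which hold w.h.p.\ for all $T\subseteq\Sc$ with $|T|\le k$:
\begin{align}
&\text{the singular values of }\vA_{S\cup T}\text{ are within }C\sqrt{|T|(\log L)/k}+CQ^{-1/2}\text{ of }1,\label{eq:rip}\\
&\sigma_{\min}(\vA_{S\cup T})\ge Q^{-|T|/(\tau k)-o(1)}.\label{eq:smin}
\end{align}
The first is \eqref{eq:dT} below. For the second, there are at most $e^{jL+k}$ sets of size $j$. Apply the last part of Fact~\ref{f:sv} to each with $t=\exp(-(jL+2k)/(m-2k))$. The total failure probability is at most $(k+1)e^{-k}$.

\smallskip\noindent\textbf{Proof of part a).}
The indicator of $S$ is feasible in \eqref{eq:binary}. So for both algorithms
\begin{equation}\label{eq:test}
\norm{\vr^{p+1}}_2\le\norm{\vA_S(\xs-\vu^p)_S}_2\le2\big\lVert[(\vI-\vA^T\vA)(\xs-\vx^p)]_S\big\rVert_2.
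\end{equation}
In particular $\norm{\vr^1}_2\le CQ^{-1/2}$. Suppose that $\norm{\vr^p}_2\le CQ^{-1/2}$ for some $p\ge1$. As $\tau>2$, \eqref{eq:smin} gives $\norm{\vx^p-\xs}_2\le Q^{-c}$. By the assumption on small entries,
\[
|T^p\setminus S|=|S\setminus T^p|\le o(k/\log L)+kQ^{-2c}(\log L)^4=o(k/\log L).
\]
By \eqref{eq:rip}, the Gram matrix of $\vA_{S\cup T^p}$ is $\vI+o(1)$. Hence $\norm{\vx^p-\xs}_2\le2\norm{\vr^p}_2$, and \eqref{eq:test} gives $\norm{\vr^{p+1}}_2\le o(1)\norm{\vr^p}_2$. The $o(1)$ term does not depend on $p$, so the claim follows by induction.

\smallskip\noindent\textbf{Proof of part b).}
Since $\tau<2$, we can fix $a<1$ and $\varepsilon\in(0,1/2)$ with
\begin{equation}\label{eq:a}
\frac12+\frac\varepsilon\tau<a<\frac{1-\varepsilon}\tau.
\end{equation}

\emph{Step 1: w.h.p.\ the optimal value of \eqref{eq:binary} at $p=0$ is at most $CQ^{-a}$.}
Condition on $\vA_S$, and note that $\norm\vy_2\to1$ in probability. For $i\in\Sc$ write
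\[
\va_i=\frac{\xi_i}{\sqrt m}\frac{\vy}{\norm\vy_2}+\bm f_i,
\]
where the variables $\xi_i\sim\mathcal N(0,1)$ and $\bm f_i\sim\mathcal N(\bm0,\vI/m)$ on $\vy^\perp$ are independent. Then $u^0_i=\norm\vy_2\xi_i/\sqrt m$.

The event $1\le\xi_i/\sqrt Q\le1+Q^{-2}$ has probability at least $e^{-Q}$. W.h.p.\ it holds for at least $kB$ indices, where $B=\lfloor e^{L-Q}/4\rfloor$ and so $\log B\sim L$. Condition on the $\xi_i$, and arrange $kB$ such indices into $k$ blocks of size $B$. For a set $T$ with one index from each block, put $\bm Z_T=k^{-1/2}\sum_{i\in T}\bm f_i$. On $T$ we have $u_i^0=\norm\vy_2(1+O(Q^{-2}))/\sqrt k$. Also $\norm{\vA_T}_2\le Q$ by \eqref{eq:rip}. Therefore
\[
\norm{\vy-\vA_T\vu^0_T}_2\le2\norm{\bm Z_T}_2+C/Q.
\]

Let $Y$ count the sets $T$ with $\norm{\bm Z_T}_2\le Q^{-a}$. Each $\bm Z_T$ is $\mathcal N(\bm0,\vI_{m-1}/m)$, so a given set is counted with probability
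\[
\pi\ge(cQ^{-a})^m=e^{-(a\tau+o(1))kL}.
\]
If $|T\cap T'|=\zeta k$, then given $\bm Z_T$, the vector $\bm Z_{T'}$ is Gaussian with covariance $(1-\zeta^2)\vI/m$. By Anderson's inequality and scaling, the conditional probability that $T'$ is counted is at most $\min\{1,\pi(1-\zeta^2)^{-m/2}\}$. For two independent uniform sets, $k\zeta$ is binomial with parameters $k$ and $1/B$. For $\zeta<1-\varepsilon$ we have $(1-\zeta^2)^{-m/2}\le e^{m\zeta/\varepsilon}$. Hence
\[
\frac{\mathbb EY^2}{(\mathbb EY)^2}\le\frac{\mathbb P(\zeta\ge1-\varepsilon)}\pi+\mathbb Ee^{m\zeta/\varepsilon}
\le\frac{2^kB^{-(1-\varepsilon)k}}\pi+\exp\Big(\frac{ke^{Q/\varepsilon}}B\Big)\le2e^{k/\sqrt B},
\]
where the last step uses \eqref{eq:a} and $Q=o(L)$. So $Z=\min_T\norm{\bm Z_T}_2$ is at most $Q^{-a}$ with probability at least $\frac12e^{-k/\sqrt B}$.

We amplify this probability by concentration, as in \cite{Frieze}. The variable $Z$ is an $m^{-1/2}$-Lipschitz function of standard Gaussians, so each tail at distance $t$ from its mean has probability at most $e^{-mt^2/2}$. The lower tail gives
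\[
\mathbb EZ\le Q^{-a}+\sqrt{2(k/\sqrt B+\log2)/m}.
\]
Since $k\ge L$, we have $m\ge Q^2$, so the square root is $O(1/Q)$. As $a<1$, the upper tail gives $Z\le3Q^{-a}$ w.h.p.

\emph{Step 2: w.h.p.\ $|T^1\setminus S|>\varepsilon k$.}
Let $\bm\Pi$ be the orthogonal projection of $\R^k$ onto the complement of $\xs_S$. The matrix $\vA_S\bm\Pi$ is independent of $\vy$. Hence, in distribution,
\[
\vu^0_S=\vA_S^T\vy=\frac{\norm\vy_2^2}{\norm\xs_2^2}\xs_S+\frac{\norm\vy_2}{\sqrt m}\bm\Pi\bm\xi=\xs_S+\frac{\norm\vy_2}{\sqrt m}\bm\xi+O_{\mathbb P}(m^{-1/2}),
\]
where $\bm\xi$ is standard Gaussian in $\R^k$ and the remainder is measured in Euclidean norm. W.h.p.\ every subvector of $\bm\xi$ with at least $k/2$ entries has norm at least $c\sqrt k$. By \eqref{eq:smin}, every $k$-set $T$ with $|T\setminus S|\le\varepsilon k$ then satisfies
\[
\norm{\vy-\vA_T\vu^0_T}_2\ge Q^{-\varepsilon/\tau-o(1)}\norm{(\xs-\vu^0)_{T\cap S}}_2\ge Q^{-1/2-\varepsilon/\tau-o(1)}.
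\]
By \eqref{eq:a} and Step 1, no such set is optimal.

\emph{Step 3: $|T^p\setminus S|>\varepsilon k$ for all $p\ge1$.}
For $p\ge1$, the normal equations of the least-squares step give $\vu^p_{T^p}=\vx^p_{T^p}$. Selecting $T^p$ again is feasible. So $\vv=\vu^p\odot\vw^p$ satisfies, by induction from Step 1,
\[
\norm{\vr^{p+1}}_2\le\norm{\vy-\vA\vv}_2\le\norm{\vr^p}_2\le CQ^{-a}.
\]
Suppose that $|T^p\setminus S|>\varepsilon k$. Then $|S\setminus T^p|>\varepsilon k$. Since the entries of $\xs_S$ are sorted,
\begin{equation}\label{eq:missing}
\norm{\xs_{S\setminus T^p}}_2^2\ge\int_0^\varepsilon X^2-o(1).
\end{equation}
On the other hand, $\norm{\vv_{S\setminus T^p}}_2\le\norm{\vA_S^T\vr^p}_2=o(1)$. So $\norm{\vv-\xs}_2\ge c$. If $|T^{p+1}\setminus S|\le\varepsilon k$, then \eqref{eq:smin} would give $\norm{\vv-\xs}_2\le Q^{\varepsilon/\tau-a+o(1)}=o(1)$, a contradiction. All these bounds are uniform in $p$. Thus \eqref{eq:missing} holds for every $p\ge1$, and it bounds the error from below. \hfill$\square$

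\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{lm:random}}

\noindent\textbf{Proof of part a).}
There are at most $(en/j)^j\le e^{jL+k}$ sets of size $j$, because $j\log(ek/j)\le k$. For $|T|=j\le2k$, apply Fact~\ref{f:sv} to $\sqrt m\,\vG_T$ and to the unrotated $\sqrt m\,\vA_{S\cup T}$, with $t^2=2jL+4k$. Outside an event of probability $O(ke^{-k})$, all the stated bounds hold with
\begin{equation}\label{eq:dT}
d_T=\sqrt{2|T|L/m}+C\sqrt{k/m}.
\end{equation}
Under \eqref{eq:regime} this equals $\sqrt{|T|/(\delta k)}+o(1)$.

\smallskip\noindent\textbf{Proof of part b).}
Choose $\alpha>0$ so that a standard Gaussian lies in $[\alpha,\alpha+1]$ with probability $2N/(n-k)$. Since $N/n=e^{-(1+o(1))L}$, we have $\alpha^2\sim2L$. Fix $\vb$. With probability at least $1-e^{-N/4}$, at least $N$ indices $i\in\Sc$ have $\sqrt m\ip{\va_i}{\vb}\in[\alpha,\alpha+1]$. Let $P$ consist of the first $N$ of them.

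The components of the columns orthogonal to $\vb$ are independent of this selection. By Fact~\ref{f:sv}, they form a matrix of norm at most $3\sqrt{N/m}$ with probability at least $1-e^{-N/2}$. Thus
\[
\sqrt{k/N}\,\vA_P=\vb\bm c^T+\bm E,\qquad\norm{\bm E}_2\le3\sqrt{k/m},\qquad\norm{\bm c}_2^2=\frac km(\alpha+O(1))^2\to\frac1\delta.
\]
This proves the claim for $\vb$. A $1/L$-net of the sphere of $\R^m$ has at most $(3L)^m=e^{o(N)}$ points, so the claim holds for all net points simultaneously. For any other unit vector, use the set $P$ of a nearest net point.

\smallskip\noindent\textbf{Proof of part c).}
Fix $\varepsilon$ and a unit vector $\vb\in\R^k$. The size of $P$ is binomial with mean at most $ke^{(\varepsilon+o(1))L}$. By Chernoff's bound, $|P|\le ke^{2\varepsilon L}$ except with probability $\exp(-ke^{2\varepsilon L})$. The matrix $\vH$ is independent of $P$. Apply Fact~\ref{f:dev} with $t^2=\varepsilon kL$. Except with probability $2e^{-\varepsilon kL}$, all the vectors $\vv$ in question satisfy
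\[
\sqrt{1-k/m}\,\norm\vv_2\le\norm{\vH\vv}_2+C\sqrt{\varepsilon kL/m}.
\]
Now take a union bound over a $1/L$-net of the sphere of $\R^k$, which has at most $(3L)^k=e^{o(kL)}$ points. Finally, intersect the resulting events for $\varepsilon=1/2,\ldots,1/j_k$, where $j_k\to\infty$ slowly enough. \hfill$\square$

\subsection{Proof of Lemma \ref{lm:ball}}

For a unit vector $\vb\in\R^m$, take $P$ from Lemma~\ref{lm:random}b) and put weight $W/N$ on each of its indices. The corresponding point of $\mathbb K$ is
\[
\frac{\mu W}N\vA_P\vA_P^T\vr+\frac WN\vA_P\vx_P=b\ip\vb\vr\vb+o(1),
\]
since $\norm{\vA_P\vx_P}_2\le C$ by Lemma~\ref{lm:random}a). As $\vb$ varies, $b\ip\vb\vr\vb$ traces the whole boundary of $\bB(b\vr)$. The first claim follows because $\mathbb K$ is convex.

If $\vq\notin\mathbb K$, a separating hyperplane gives a unit vector $\bm d$ such that $\vq+2\varepsilon_k\bm d$ is at distance at least $2\varepsilon_k$ from $\mathbb K$. By the first claim, this point lies outside $\bB(b\vr)$. This proves the second claim. \hfill$\square$

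\subsection{Proof of Lemma \ref{lm:traj}}

Consider one step $z\mapsto z'=uw$ with $w$ admissible. Put $h'=X-z'$, $b=b(w)$ and $D=D(w)$. Since $z'\le u$, we have $h'\ge(1-\mu)h$, which proves the first assertion. For $\theta>0$ put $h_\theta=\theta\varphi_\mu(X/\theta)\le X$. By \eqref{eq:root},
\begin{equation}\label{eq:htheta}
h_\theta=X\ \text{ on }\{X\le\theta\},\qquad h_\theta\big(X-(1-\mu)h_\theta\big)=\mu\theta^2\ \text{ on }\{X>\theta\}.
\end{equation}
Note also that $u=X-(1-\mu)h$.

\smallskip\noindent\textbf{Proof of part a).}
Here $\kappa<1$. If $h=0$, then $w=1$ and $h'=0$, so assume that $h\ne0$. The weight $w_0=z/u$ leaves $z$ unchanged. Put $b_0=b(w_0)\le\kappa$. We first show that
\begin{equation}\label{eq:gap}
F(w)\le(1-b_0-c)\norm h.
\end{equation}
Choose $\gamma>0$ so that $\lambda=\sqrt{(1+\gamma)s_\mu/\delta}<1$. Put $\theta^2=(1+\gamma)\norm h^2/\delta$ and $v=\max\{h-h_\theta,0\}$. Then $\norm{h_\theta}\le\theta\sqrt{s_\mu}=\lambda\norm h$, so $\norm v\ge(1-\lambda)\norm h$.

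On $\{v>0\}$ we have $X>\theta$ and $h_\theta<h\le X$. The concave function $s\mapsto s(X-(1-\mu)s)$ is at least $\mu\theta^2$ at both $s=h_\theta$ and $s=X$. So $hu\ge\mu\theta^2$ on this set, and
\[
\kappa\int\frac vu\le\frac{\ip vh}{\delta\theta^2}=\frac{\ip vh}{(1+\gamma)\norm h^2}.
\]
Let $t=\min\{\mu,\gamma/(2+2\gamma)\}$ and $w_t=(z+tv)/u$. Then $w_t\in\bW$ because $tv\le\mu h$. We have $b_t:=b(w_t)=b_0-t\kappa\int v/u\in[0,1)$ and $D(w_t)=(1-b_t/2)h-tv$. Using $\norm{f+g}\le\norm f+(2\ip fg+\norm g^2)/(2\norm f)$ and $\ip vh\ge\norm v^2$, we get
\begin{align*}
F(w_t)&\le(1-b_t)\norm h-\frac{t\ip vh-t^2\norm v^2}{\norm h}
\le(1-b_0)\norm h-t\Big(\frac\gamma{1+\gamma}-t\Big)\frac{\norm v^2}{\norm h}\\
&\le\big(1-b_0-t^2(1-\lambda)^2\big)\norm h.
\end{align*}
An admissible weight has $F(w)\le\max\{F(w_t),0\}$. So \eqref{eq:gap} holds with $c=\min\{1-\kappa,\,t^2(1-\lambda)^2\}$.

Now define the potential
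\[
\Psi(z)=\norm{X-z}\exp\Big(\kappa\int_0^1\psi(z)\Big),\qquad\text{where pointwise }\ \psi(z)=\int_0^z\frac{ds}{\mu X+(1-\mu)s}\in[0,1/\mu].
\]
The function $\psi$ is concave in $z$ with derivative $1/u$. Hence
\[
\kappa\int\big(\psi(z')-\psi(z)\big)\le\kappa\int(w-w_0)=b_0-b.
\]
By the triangle inequality and \eqref{eq:gap},
\[
\norm{h'}\le F(w)+b\norm h\le(1+b-b_0-c)\norm h\le e^{b-b_0-c}\norm h.
\]
Together these give $\Psi(z')\le e^{-c}\Psi(z)$. Therefore $\norm{X-z^p}\le\Psi(z^p)\le e^{-cp}\Psi(0)=e^{-cp}$.

\smallskip\noindent\textbf{Proof of part b).}
Here $\kappa\le1$ and $\mu<s_\mu\le1$. Choose $\theta$ with $\norm{h_\theta}^2>\delta\theta^2$. We show that $h\ge h_\theta$ implies $h'\ge h_\theta$. Since $X\ge h_\theta$, this proves the claim with $c=\norm{h_\theta}$.

First we check that $D\ne0$. If $b=0$, then $w=1$ and $D=(1-\mu)h\ne0$. If $b>0$ and $D=0$, then $F(w)<0$, and the least-norm property forces $w=0$. But then $D\ge X/2$, a contradiction.

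The derivative of $F$ at $w$ in a bounded direction $\chi$ is therefore $\int(t-uD)\chi/\norm D$, where
\[
t=\frac\kappa2\big(\ip Dh+\norm D\norm h\big)\ge0.
\]
It follows that $uD\ge t$ a.e.\ on $\{w>0\}$. Otherwise, shrinking $w$ slightly on the set where this fails would decrease both $F$ and the norm, contrary to admissibility. On $\{w=0\}$ we have $D=X-bh/2\ge(1-b/2)X$. In particular $D\ge0$ everywhere, so $t>0$.

Put $\lambda=t/((1-b/2)\mu\theta^2)>0$. Since $h\ge h_\theta$, \eqref{eq:htheta} gives $uh_\theta\le\mu\theta^2$ everywhere. Hence $D\ge t/u\ge\lambda(1-b/2)h_\theta$ on $\{w>0\}$. Combining the two sets,
\[
D\ge(1-b/2)\min\{1,\lambda\}\,h_\theta.
\]
By the Cauchy--Schwarz inequality,
\[
t\ge\kappa\ip Dh\ge\kappa(1-b/2)\min\{1,\lambda\}\norm{h_\theta}^2>(1-b/2)\min\{1,\lambda\}\,\mu\theta^2.
\]
Thus $\lambda>\min\{1,\lambda\}$, that is, $\lambda>1$. Therefore $h'=D+bh/2\ge h_\theta$. \hfill$\square$

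\subsection{Proof of Lemma \ref{lm:local}}

Put $\bm\Delta=\xs-\vx$, $\sigma=\norm{\bm\Delta}_2+\norm\vn_2$, $\vv=\vu\odot\vw$ and $W=\sum_{i\in\Sc}w_i$. We have
\begin{equation}\label{eq:u}
\xs-\vu=(\vI-\mu\vA^T\vA)\bm\Delta-\mu\vA^T\vn.
\end{equation}
By Lemma~\ref{lm:random}a), $\norm{(\xs-\vu)_{S\cup T}}_2\le C\sigma$ for all $T\subseteq\Sc$ with $|T|\le k$. Fact~\ref{f:vertex} then gives
\begin{equation}\label{eq:Gv}
\norm{\vG\vv_{\Sc}}_2\le C\big(\sqrt{W/k}+o(1)\big)\sigma.
\end{equation}
The residual of $\vw$ is at most that of the indicator of $S$. Keeping only its first $k$ coordinates, we obtain
\begin{equation}\label{eq:opt}
\norm{\vR(\xs-\vv)_S}_2\le\norm{\vR(\xs-\vu)_S}_2+\norm{\vG\vv_{\Sc}}_2+2\norm\vn_2.
\end{equation}
The operator $\Hk$ discards as many indices in $S$ as it keeps in $\Sc$, and the discarded entries are no larger than the kept ones. Hence
\begin{equation}\label{eq:Hk}
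\norm{(\vv-\vx')_S}_2\le\norm{\vx'_{\Sc}}_2\le\norm{\vu_{\supp(\vx')\setminus S}}_2.
\end{equation}
These bounds show that $\xs-\vx'$ has norm at most $C\sigma$. The same holds for $\xs\odot(\bm1-\vw)=[\xs-\vv-(\xs-\vu)\odot\vw]_S$.

For $\bm\omega\in[0,1]^k$ and $t>0$, the Cauchy--Schwarz inequality gives
\[
\frac1k\sum_{i\in S}\omega_i\le\frac1k\big|\{i\in S:\sqrt k\,x^\star_i\le t\}\big|+\frac{\norm{\xs_S\odot\bm\omega}_2}t.
\]
Since $X>0$ a.e., the first term is arbitrarily small for small $t$ and large $k$. Apply this inequality to $\bm1-\vw_S$ and to the indicators of $S\setminus\supp(\vx)$ and $S\setminus\supp(\vx')$. Put $T=(\supp(\vx)\cup\supp(\vx'))\setminus S$. As $\vx$ and $\vx'$ are $k$-sparse, both $W/k$ and $|T|/k$ are arbitrarily small once $\varepsilon_1$ is small and $k$ is large.

Given $\gamma>0$, we can therefore choose $\varepsilon_1$ so that \eqref{eq:u}, \eqref{eq:Gv} and Lemma~\ref{lm:random}a) give
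\[
\norm{\vG\vv_{\Sc}}_2\le\gamma\sigma,\qquad\norm{(\xs-\vu-(1-\mu)\bm\Delta)_{S\cup T}}_2\le\gamma\norm{\bm\Delta}_2+C\norm\vn_2.
\]
Substituting into \eqref{eq:opt} and \eqref{eq:Hk}, we get for large $k$
\begin{align*}
\norm{\vx'_{\Sc}}_2&\le(1-\mu)\norm{\vx_{\Sc}}_2+\gamma\norm{\bm\Delta}_2+C\norm\vn_2,\\
\norm{(\xs-\vx')_S}_2&\le(1-\mu)\norm{\bm\Delta_S}_2+\norm{\vx'_{\Sc}}_2+3\gamma\norm{\bm\Delta}_2+C\norm\vn_2.
\end{align*}
Since $\norm{\bm\Delta}_2\le V(\vx)$ and $\norm{\vx_{\Sc}}_2\le V(\vx)/\Lambda$,
\[
V(\vx')\le\big(1-\mu+1/\Lambda+(\Lambda+4)\gamma\big)V(\vx)+C(\Lambda+2)\norm\vn_2.
\]
Choose first $\Lambda$ and then $\gamma$ so that the factor in parentheses is at most $\rho$. \hfill$\square$

\end{document}
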